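\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Matrix Weights versus Routing in Decentralized-Partial-Consensus Optimization: Bounds for Small Groups on Networks of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This technical note studies the communication needed to enforce partial consensus when each block of variables is shared by at most $s$ agents and the links may carry arbitrary real linear combinations of the states. First, the projector onto the kernel of a matrix-weighted Laplacian on a graph of large girth is shown to be close to a local matrix, with an error independent of the weights. Then, every exact design of total rank $\rho$ on a graph of girth $\gamma$ is rounded to fractional routing under the same link capacities, with a loss of at most $144s\rho/\gamma$ shared components. For bounded $s$, routing along Steiner trees is therefore optimal up to a constant when the trees have $O(\gamma)$ links, and asymptotically optimal when they have $o(\gamma)$ links. The lower bounds extend to piecewise-affine recurrent neural networks (RNNs) whose equilibria exist and are all optimal, and to linear algorithms with a small constant error. Finally, on a family of Ramanujan graphs with $N$ agents, a pattern of pairs sharing $n$ components each is shown to cost $\Theta(nN\log N)$ in these models, although the cut conditions permit $O(nN)$.
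\end{abstract}

\begin{IEEEkeywords}
Decentralized-partial-consensus optimization, matrix-weighted graphs, communication lower bounds, network coding, recurrent neural networks (RNNs).
\end{IEEEkeywords}

\section{Introduction}

In distributed optimization, agents with private costs and constraints look for a common minimizer by talking to their neighbors. Continuous-time algorithms and interconnected recurrent neural networks (RNNs) do this for broad classes of nonsmooth convex problems \cite{lyw,zyh}. They enforce agreement through a graph Laplacian, and every link carries the whole decision vector.

Often only parts of the decision vectors have to agree. Xia \emph{et al.} \cite{xia} formulated this as decentralized-partial-consensus optimization (DPCO), and handled it by a partial-consensus matrix, which is a Laplacian padded with zeros. When different blocks are shared by different groups of agents, a group need not be connected. The usual remedy is to route each block along a Steiner tree, whose vertices all keep a copy of it \cite{mota}. Complexity bounds for problems with prescribed affine couplings are given in \cite{yarm}.

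Matrix weights offer more freedom, and \cite{xia} proposes their combination with DPCO as future work. Agreement under given matrix weights has been studied in \cite{trinh,hansen,pan}, and the choice of low-rank weights for full consensus in \cite{zhu}. With such weights, a link can compare mixtures of many blocks, and the agents can keep auxiliary states. The mixtures need only be resolved at equilibrium, so they may depend on each other in a circular way. This raises a basic design question: \emph{how many signals can matrix weights save over routing?}

The question contains the real linear case of network coding in undirected graphs \cite{acly}. For groups of two agents, Li and Li \cite{lili} conjectured that coding gives no advantage. The standard lower bound counts the signals that cross a cut. It can fall short of the cost of routing by a factor of order $\log N$, and this happens on expanders \cite{lr,llr}. Entropy arguments close the gap on special graphs \cite{hkl,jvy}. For large groups, Braverman and He \cite{bh} obtained an unbounded coding advantage from locally decodable codes. We know of no earlier lower bound for real matrix weights that exceeds the cut bound by an unbounded factor.

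This note answers the question for small groups on networks of large girth. The main obstacle is that the weights are unrestricted, so no bound on norms or spectral gaps is available. The contributions are as follows.
\begin{enumerate}
\item On a graph of large girth, the kernel projector of every matrix-weighted Laplacian is approximated by a local matrix. The error depends only on the number of signals and the radius of locality.
\item On any graph, every matrix-weighted design is rounded to fractional routing, link by link. The loss is controlled by the group size, the error of the design, and a fractional cycle packing number. For bounded groups whose Steiner trees are short compared with the girth, routing is thus asymptotically optimal.
\item The bounds are transferred to piecewise-affine RNNs with exact equilibria and to linear algorithms of small constant error. On Ramanujan graphs they exceed the cut bound by the full factor $\log N$.
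\end{enumerate}
No claim is made for codes over finite fields or for general nonlinear codes. On graphs with many short cycles the bounds remain valid but may be vacuous.

The note is organized as follows. Section II introduces the notation and the matrix-weighted partial-consensus matrix. Section III states the problem and proves the results. Section IV gives examples on their sharpness, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

$\mathbf R$ denotes the real numbers and $\mathbf 1$ a vector of ones. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\preceq$ is the semidefinite order, and $P_U$ is the orthogonal projector onto a subspace $U$.

The communication graph $\mathcal G$ is finite, simple, undirected and connected, with $N$ agents and distance $d(\cdot,\cdot)$. Its girth $\gamma$ is the length of a shortest cycle, and $\gamma=\infty$ for a tree. Each link $e=(i,j)$ has an arbitrary fixed orientation. If $v$ is an endpoint of $e$, then $v_e$ denotes the other endpoint.

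\subsection{Sharing pattern and partial-consensus matrix}

A \emph{sharing pattern} consists of blocks $\ell=1,\dots,k$. Block $\ell$ has dimension $n_\ell$ and is shared by a group $S_\ell$ of $s_\ell\ge2$ agents. Agent $i\in S_\ell$ holds a copy $x_i^\ell\in\mathbf R^{n_\ell}$. Let $x_i$ stack the copies of agent $i$, let $\mathbf x$ stack all copies, and put $\bar n=\sum_\ell n_\ell$. The partial-consensus subspace is
\[
\mathcal M=\{\mathbf x:\ x_i^\ell=x_j^\ell\ \text{ for all }\ell\text{ and all }i,j\in S_\ell\}.
\]
If the copies are ordered by blocks, its projector is
\[
M=\diag_\ell\big(s_\ell^{-1}\mathbf 1\mathbf 1^T\otimes I_{n_\ell}\big).
\]
Let $\Pi_\ell$ be the coordinate projector onto the copies of block $\ell$.

\begin{definition}
A \emph{matrix-weighted network} assigns to each agent a state $\xi_i\in\mathbf R^{q_i}$ and a readout $x_i=C_i\xi_i$. It assigns to each link $e=(i,j)$ two real matrices $A_{e,i},A_{e,j}$ with $r_e\ge0$ rows. Its partial-consensus matrix is the symmetric matrix $K$ defined by
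\begin{equation}\label{K}
\xi^TK\xi=\sum_{e=(i,j)}\|A_{e,i}\xi_i-A_{e,j}\xi_j\|^2 .
\end{equation}
We call $r_e$ the \emph{rank} of the link and $\rho=\sum_er_e$ the \emph{total rank}. With $C=\diag(C_i)$, the enforced subspace and the \emph{defect} are
\[
U=C\ker K,\qquad \varepsilon=\|P_U-M\|_F^2 .
\]
The network is \emph{exact} if $U=\mathcal M$, that is, if $\varepsilon=0$.
\end{definition}

The dimensions $q_i$ and the entries of all matrices are unrestricted. Every exact network satisfies the \emph{cut conditions}: the ranks across a cut sum to at least the total dimension of the blocks whose groups it separates. Indeed, if $\xi\in\ker K$ has zero signals on the cut, the states on one side can be replaced by zero, so the separated blocks vanish.

In a \emph{routing network}, each block has a tree containing its group. Every vertex of the tree keeps a copy, and neighbors in the tree equate their copies. Then $K$ is a sum of zero-padded Laplacians as in \cite{xia}. Let $\tau_\ell$ be the least number of links of a tree containing $S_\ell$. The least total rank of a routing network is
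\[
\rho_{\rm rt}=\sum_\ell n_\ell\tau_\ell .
\]

A classical example from network coding shows that matrix weights can do better.

\begin{example}
An agent $o$ is adjacent to three relays. Each pair of relays has one further common neighbor. These three neighbors and $o$ share one block in $\mathbf R^2$. A tree containing them needs two relays, so $\rho_{\rm rt}=2\cdot5=10$.

Now give relay $j$ a scalar state, and equate it with $c_j^Tx_i$ for each of its three neighbors $i$, where
\[
c_1=\begin{bmatrix}1\\0\end{bmatrix},\quad c_2=\begin{bmatrix}0\\1\end{bmatrix},\quad c_3=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Any two of these vectors are independent. Hence the network is exact, and $\rho=9$.
\end{example}

\subsection{Cycles, signed networks and matrix inequalities}

The cycles available to a network are measured by
\begin{equation}\label{nu}
\nu=\min\Big\{\sum_e\omega_er_e:\ \omega\ge0,\ \sum_{e\in c}\omega_e\ge1\ \text{for all cycles }c\Big\}.
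\end{equation}
By linear programming duality, $\nu$ is the fractional cycle packing number under the capacities $r_e$. Taking $\omega_e=1/\gamma$ gives $\nu\le\rho/\gamma$.

For a choice $z$ of signs $z_e=\pm1$, define $B(z)$ by
\[
(B(z)^T\xi)_e=A_{e,i}\xi_i-z_eA_{e,j}\xi_j,\qquad e=(i,j).
\]
Let $P(z)$ be the orthogonal projector onto $\ker B(z)^T$. Since $K=B(\mathbf 1)B(\mathbf 1)^T$, the matrix $P(\mathbf 1)$ projects onto $\ker K$.

If $d(u,v)<\gamma/2$, let $\sigma_{uv}(z)$ be the product of the signs on the unique shortest path from $u$ to $v$. Otherwise put $\sigma_{uv}(z)=1$. For a matrix $X$ with blocks indexed by pairs of agents, let $X^z$ have the blocks $\sigma_{uv}(z)X_{uv}$.

\begin{lemma}\label{flip}
If $z$ and $z'$ differ only on the link $e$, then $\rank(P(z)-P(z'))\le2r_e$.
\end{lemma}
\begin{IEEEproof}
Let $e=(i,j)$. Imposing $A_{e,i}\xi_i=0$ on either kernel gives the same subspace, which has codimension at most $r_e$ in each. Both projectors therefore differ from the projector onto this subspace by a matrix of rank at most $r_e$.
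\end{IEEEproof}

Three standard facts are used; see \cite{hj}.
\begin{enumerate}
\item[(F1)] If $\Gamma\succ0$ is a block matrix, the minimum of $c^T\Gamma c$ subject to $c_e=a$ is $a^T((\Gamma^{-1})_{ee})^{-1}a$.
\item[(F2)] If $\Phi,\Gamma\succ0$ and $\Phi\succeq J^T\Gamma J$, then $J\Phi^{-1}J^T\preceq\Gamma^{-1}$. Both inequalities say that $\|\Gamma^{1/2}J\Phi^{-1/2}\|\le1$.
\item[(F3)] (Eckart--Young) If $X$ has $p$ singular values that are at least $a>0$, and $\rank X'\le p'$, then $\|X-X'\|_F^2\ge(p-p')a^2$.
\end{enumerate}

\section{Main Results}

We consider the DPCO problem
\begin{equation}\label{dpco}
\begin{aligned}
\min\ &\sum_{i=1}^Nf_i(x_i,y_i),\\
\text{s.t. }&\mathbf x\in\mathcal M,\quad g_i(x_i,y_i)\le0,\quad (x_i,y_i)\in\Omega_i,
\end{aligned}
\end{equation}
where $y_i$ collects the private components of agent $i$. The problem of \cite{xia} has a single block, shared by all agents. An exact network allows the constraint $\mathbf x\in\mathcal M$ to be replaced by $\mathbf x=C\xi$ and $K\xi=0$, which couples only neighbors.

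Lower bounds for algorithms will be proved on the \emph{test problem}
\begin{equation}\label{test}
\min\ \tfrac12\sum_i\|x_i-b_i\|^2,\qquad\text{s.t. }\mathbf x\in\mathcal M,
\end{equation}
where only agent $i$ knows $b_i$. Its solution is $Mb$. For \eqref{test}, a primal-dual RNN of the type used in \cite{xia} is
\begin{equation}\label{rnn}
\left\{\begin{aligned}
\dot\xi&=-C^T(C\xi-b)-K\xi-K\lambda,\\
\dot\lambda&=K\xi .
\end{aligned}\right.
\end{equation}
Agent $i$ sends $A_{e,i}\xi_i$ and $A_{e,i}\lambda_i$ over $e$, so the link carries $4r_e$ signals. Equilibria exist and satisfy $C\xi=P_Ub$. Thus they solve \eqref{test} for every $b$ precisely when the network is exact.

\begin{assumption}\label{a1}
Every group has at most $s$ members.
\end{assumption}

The next two lemmas concern an arbitrary matrix-weighted network and do not involve the pattern. Fix an integer $R\ge1$ with $2R<\gamma$. The argument $z$ is omitted where it is fixed. Let $B_v$ be the block row of $B$ at agent $v$. Let $B^{(v)}$ be obtained from $B$ by setting to zero the block rows of all agents at distance at least $R$ from $v$.

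The first lemma constructs a regularization, adapted to the weights, under which a ball of radius $R$ is almost as informative as the whole graph.

\begin{lemma}\label{bp}
For each $\eta>0$ there is $W=\diag(W_e)\succ0$, with blocks of size $r_e$ and independent of $z$, that has the following property. Put
\begin{gather*}
D=\eta I+W/R,\qquad \beta=\eta\tr W^{-1},\\
\Phi=B^TB+D,\qquad \Phi_v=B^{(v)T}B^{(v)}+D .
\end{gather*}
Then, for every $z$,
\begin{gather}
(\Phi^{-1})_{ee}\preceq W_e^{-1}\quad\text{for all }e,\label{bpa}\\
\sum_v\tr\big(B_v\Phi_v^{-1}B_v^T\big)\le\rho-\beta.\label{bpb}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Write $B_v=A_vJ_v$. Here $A_v$ is the row of blocks $A_{e,v}^T$, $e\ni v$, and $J_v$ extracts from a vector $w=(w_e)$ the entries $\pm w_e$, $e\ni v$. Only the signs in $J_v$ depend on $z$.

\emph{Step 1: a fixed point.} Consider families $Z=(Z_{v,e})_{v\in e}$ of positive semidefinite matrices of size $r_e$. Define $\mathcal F(Z)$ by
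\begin{multline}\label{F}
a^T\mathcal F(Z)_{v,e}\,a=\min_{c:\ c_e=a}\Big\{\|A_vc\|^2\\
+\sum_{f\ni v,\ f\ne e}c_f^T(\eta I+Z_{v_f,f})c_f\Big\},
\end{multline}
where $c=(c_f)_{f\ni v}$. This is a Schur complement with respect to a positive definite block, so $\mathcal F$ is continuous. It preserves the semidefinite order, and
\[
0\preceq\mathcal F(Z)_{v,e}\preceq A_{e,v}A_{e,v}^T .
\]
The iterates of $\mathcal F$ from $0$ therefore increase to a fixed point $Z$. For a link $e=(i,j)$ and an agent $v$, put
\begin{align*}
W_e&=\eta I+Z_{i,e}+Z_{j,e},\\
\Gamma_v&=A_v^TA_v+\diag_{f\ni v}(\eta I+Z_{v_f,f}).
\end{align*}

\emph{Step 2: a trace identity.} By \eqref{F} and (F1), $(\Gamma_v^{-1})_{ee}=W_e^{-1}$ for $e\ni v$. Consequently,
\begin{align*}
\tr(A_v\Gamma_v^{-1}A_v^T)&=\sum_{e\ni v}\Big(r_e-\tr\big((\eta I+Z_{v_e,e})W_e^{-1}\big)\Big)\\
&=\sum_{e\ni v}\tr(Z_{v,e}W_e^{-1}).
\end{align*}
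Summing over $v$ gives
\begin{equation}\label{bethe}
\sum_v\tr(A_v\Gamma_v^{-1}A_v^T)=\rho-\beta .
\end{equation}

\emph{Step 3: comparison on a ball.} We claim that
\begin{equation}\label{cmp}
\Phi_v\succeq J_v^T\Gamma_vJ_v .
\end{equation}
The quadratic form on the left is a sum of nonnegative terms,
\begin{equation}\label{terms}
w^T\Phi_vw=\sum_{u:\ d(u,v)<R}\|A_uJ_uw\|^2+\sum_ew_e^TD_ew_e .
\end{equation}
Since $2R<\gamma$, the links incident to agents at distance less than $R$ from $v$ form a tree rooted at $v$. Let $e$ be a link of this tree, and let its endpoint $u$ farther from $v$ have depth $j$. Let $\Psi_e$ be the sum of the terms of \eqref{terms} that belong to $e$, to $u$, and to the part of the tree below $u$. We show by downward induction on $j$ that
\begin{equation}\label{ind}
\Psi_e\ge w_e^T\Big(\eta I+\frac{R-j+1}{R}Z_{u,e}\Big)w_e .
\end{equation}

For $j=R$, this follows from $D_e\succeq\eta I+Z_{u,e}/R$. For $j<R$, put $t=(R-j)/R\le1$ and $c=J_uw$. By the induction hypothesis, the terms of $\Psi_e$ other than $w_e^TD_ew_e$ sum to at least
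\[
\|A_uc\|^2+\sum_{f\ni u,\ f\ne e}c_f^T(\eta I+tZ_{u_f,f})c_f .
\]
As $t\le1$, the fixed point equation \eqref{F} bounds this below by $t\,w_e^TZ_{u,e}w_e$. Adding $w_e^TD_ew_e$ proves \eqref{ind}. Now add $\|A_vJ_vw\|^2$ to the inequalities \eqref{ind} with $j=1$. This gives \eqref{cmp}.

By (F2) and $\Phi\succeq\Phi_v$,
\[
J_v\Phi^{-1}J_v^T\preceq J_v\Phi_v^{-1}J_v^T\preceq\Gamma_v^{-1}.
\]
The diagonal blocks give \eqref{bpa}, and \eqref{bethe} gives \eqref{bpb}.
\end{IEEEproof}

\begin{lemma}[Localization]\label{loc}
If $2R<\gamma$, there is a matrix $Y$ with $Y_{uv}=0$ for $d(u,v)\ge R$ such that
\begin{equation}\label{locb}
\|P(z)-Y^z\|_F^2\le4\rho/R\qquad\text{for every }z.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $\eta>0$ and $z$, and use the matrices of Lemma \ref{bp}. Put
\[
\Theta_0=B(B^TB+\eta I)^{-1}B^T,\qquad\Theta_1=B\Phi^{-1}B^T,
\]
and let $\Theta_2$ have the block columns $B^{(v)}\Phi_v^{-1}B_v^T$.

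First compare $\Theta_0$ with $\Theta_1$. Since $\Phi\succeq B^TB+\eta I$, we have $0\preceq\Theta_0-\Theta_1\preceq I$ and
\[
\tr\Theta_0=\rho-\eta\tr(B^TB+\eta I)^{-1}\le\rho-\eta\tr\Phi^{-1}.
\]
On the other hand,
\[
\tr\Theta_1=\rho-\eta\tr\Phi^{-1}-\tr(W\Phi^{-1})/R .
\]
By \eqref{bpa}, $\tr(W\Phi^{-1})\le\rho$ and $\eta\tr\Phi^{-1}\le\beta$. Hence
\begin{gather}
\|\Theta_0-\Theta_1\|_F^2\le\tr(\Theta_0-\Theta_1)\le\rho/R,\label{t01}\\
\tr\Theta_1\ge\rho-\beta-\rho/R.\label{t1}
\end{gather}

Next compare $\Theta_1$ with $\Theta_2$. Let $a$ be a column of $B_v^T$, and consider the equation
\[
B^Tp+D^{1/2}p'=a
\]
in $(p,p')$. Its solution of least norm is $(B\Phi^{-1}a,\,D^{1/2}\Phi^{-1}a)$, with squared norm $a^T\Phi^{-1}a$. Because $B^TB^{(v)}=B^{(v)T}B^{(v)}$, another solution is $(B^{(v)}\Phi_v^{-1}a,\,D^{1/2}\Phi_v^{-1}a)$, with squared norm $a^T\Phi_v^{-1}a$. The Pythagorean theorem gives
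\[
\|B\Phi^{-1}a-B^{(v)}\Phi_v^{-1}a\|^2\le a^T(\Phi_v^{-1}-\Phi^{-1})a .
\]
Sum over all columns and all $v$. By \eqref{bpb} and \eqref{t1},
\[
\|\Theta_1-\Theta_2\|_F^2\le\rho-\beta-\tr\Theta_1\le\rho/R .
\]
Together with \eqref{t01}, this yields
\begin{equation}\label{t02}
\|\Theta_0(z)-\Theta_2(z)\|_F^2\le4\rho/R .
\end{equation}

It remains to follow the signs. On the tree rooted at $v$ from the previous proof, let the diagonal matrix $\Sigma$ multiply the state of $u$ by $\sigma_{uv}(z)$. Let $\Sigma'$ multiply the entry of the link $(i,j)$ by $\sigma_{iv}(z)$. Both matrices are the identity outside the tree. For each link $e=(i,j)$ of the tree, $\sigma_{iv}(z)\sigma_{jv}(z)=z_e$. Therefore
\[
B^{(v)}(z)=\Sigma B^{(v)}(\mathbf 1)\Sigma',\qquad B_v(z)=B_v(\mathbf 1)\Sigma'.
\]
Since $\Sigma'$ commutes with $D$, also $\Phi_v(z)=\Sigma'\Phi_v(\mathbf 1)\Sigma'$. It follows that $\Theta_2(z)=\Theta_2(\mathbf 1)^z$.

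Finally, let $\eta\to0$. Then $\Theta_0(z)\to I-P(z)$. By \eqref{t02}, the matrices $I-\Theta_2(\mathbf 1)$ stay bounded, and any of their limit points is a suitable $Y$.
\end{IEEEproof}

\begin{remark}
The map \eqref{F} is the precision update of Gaussian belief propagation; see \cite{wf}. That kernels are approximately determined by local data is the theme of L\"uck's theorem \cite{luck}, which concerns a fixed integer operator on larger and larger covers. Friedman \cite{fried} studied twisted kernels of sheaves on graphs, and rescaling is the main tool in the rank bounds of \cite{bdwy}. The point of Lemma \ref{loc} is its rate $\rho/R$, which is uniform over all real weights and all dimensions.
\end{remark}

We can now state the main theorem, which holds on every graph. Its proof has two main parts. Localization shows that few blocks can be shared over a long distance. For the other blocks, it shows that reversing the sign of one link affects almost all the blocks that would be routed through that link. Lemma \ref{flip} limits their number.

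\begin{theorem}\label{main}
Let Assumption \ref{a1} hold, and consider any matrix-weighted network with ranks $r_e$ and defect $\varepsilon$. Then there are trees $T_\ell$ containing $S_\ell$ and numbers $\theta_\ell\in[0,1]$ such that
\begin{gather}
\sum_{\ell:\ e\in T_\ell}\theta_\ell n_\ell\le r_e\qquad\text{for every link }e,\label{cap}\\
\sum_\ell(1-\theta_\ell)n_\ell\le4s(\varepsilon+36\nu).\label{loss}
\end{gather}
For an exact network, the right side of \eqref{loss} is at most $144s\rho/\gamma$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: two reductions.} Let $\omega$ attain the minimum in \eqref{nu}, and let $R\ge1$ be an integer. Replace each link $e$ by a path of $\lfloor6R\omega_e\rfloor+1$ links of rank $r_e$. The new agents have states in $\mathbf R^{r_e}$, identity weights and no readout, so $U$ is unchanged. The new graph has girth greater than $6R$, and its total rank is at most $6R\nu+\rho$. We work in this graph until Step 5. The right side of \eqref{locb} is now at most
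\[
\delta=24\nu+4\rho/R .
\]

Next, for $\kappa>0$, take $(C_i^TC_i+\kappa I)^{1/2}\xi_i$ as the state of agent $i$. This changes neither the ranks nor $U$, and the new readout $C_\kappa$ is block diagonal with $\|C_\kappa\|\le1$. With $P(z)$ computed in the new coordinates, put
\[
H(z)=C_\kappa P(z)C_\kappa^T .
\]
If the columns of $V$ are an orthonormal basis of $\ker K$ in the old coordinates, then
\[
H(\mathbf 1)=CV(V^TC^TCV+\kappa I)^{-1}V^TC^T .
\]
This tends to $P_U$ as $\kappa\to0$. Fix $\kappa$ so that
\[
\|H(\mathbf 1)-M\|_F^2\le\varepsilon':=\varepsilon+1/R .
\]

\emph{Step 2: the fractions.} Take $Y$ from Lemma \ref{loc} and put $X=C_\kappa YC_\kappa^T$. Then $X_{uv}=0$ for $d(u,v)\ge R$, and
\[
\|H(z)-X^z\|_F^2\le\delta,\qquad\|M-X\|_F^2\le2\varepsilon'+2\delta .
\]
Let $\mathbb E$ denote the average over all $z$. Define
\begin{align*}
\alpha_\ell&=2\|\Pi_\ell(M-X)\|_F^2+2\,\mathbb E\|\Pi_\ell(H(z)-X^z)\|_F^2,\\
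\theta_\ell&=\max\{0,\ 1-s\alpha_\ell/n_\ell\}.
\end{align*}
It follows that
\begin{equation}\label{lossR}
\sum_\ell(1-\theta_\ell)n_\ell\le s\sum_\ell\alpha_\ell\le s(4\varepsilon'+6\delta).
\end{equation}
The entries of $M^z-X^z$ and $M-X$ agree up to sign, so
\begin{equation}\label{near}
\mathbb E\|\Pi_\ell(H(z)-M^z)\|_F^2\le\alpha_\ell .
\end{equation}

\emph{Step 3: the trees.} Suppose that two members of $S_\ell$ are at distance at least $2R$. Then every member is at distance at least $R$ from one of these two. So $\Pi_\ell(M-X)$ contains at least $s_\ell$ blocks equal to $I_{n_\ell}/s_\ell$. This gives $\alpha_\ell\ge n_\ell/s$ and $\theta_\ell=0$. In this case, let $T_\ell$ be any minimal tree containing $S_\ell$.

Otherwise, choose $o\in S_\ell$, and let $T_\ell$ be the union of the shortest paths from $o$ to the other members. These paths are unique, so $T_\ell$ is a tree. For $u,v\in S_\ell$, the shortest paths among $o,u,v$ form a closed walk of length less than $6R$. This walk contains no cycle, so it uses each link an even number of times. Hence $\sigma_{uv}=\sigma_{ou}\sigma_{ov}$. The diagonal block of $M^z$ that belongs to $\ell$ is thus
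\[
a(z)a(z)^T\otimes I_{n_\ell},\qquad a(z)=s_\ell^{-1/2}\big(\sigma_{ou}(z)\big)_{u\in S_\ell}.
\]

Let $z'$ differ from $z$ only on a link of $T_\ell$. Then $a(z)$ and $a(z')$ differ in $j$ signs, where $1\le j\le s_\ell-1$. The matrix $a(z)a(z)^T-a(z')a(z')^T$ has two equal nonzero singular values, and their square is
\begin{equation}\label{sv}
1-\big(a(z)^Ta(z')\big)^2=\frac{4j(s_\ell-j)}{s_\ell^2}\ge\frac2s .
\end{equation}

\emph{Step 4: the capacities.} Fix a link $e$, and let $z'$ be $z$ with the sign of $e$ reversed. Let $\mathcal L$ be the set of all $\ell$ with $e\in T_\ell$ and $\theta_\ell>0$. Put $\Pi=\sum_{\ell\in\mathcal L}\Pi_\ell$ and $m=\sum_{\ell\in\mathcal L}n_\ell$.

By \eqref{sv}, the matrix $\Pi(M^z-M^{z'})$ has $2m$ singular values that are at least $\sqrt{2/s}$. By Lemma \ref{flip}, the matrix $\Pi(H(z)-H(z'))$ has rank at most $2r_e$. So (F3) gives
\begin{multline*}
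\frac4s(m-r_e)\le2\|\Pi(M^z-H(z))\|_F^2\\
+2\|\Pi(M^{z'}-H(z'))\|_F^2 .
\end{multline*}
Average over $z$ and apply \eqref{near}. The result is $m-r_e\le s\sum_{\ell\in\mathcal L}\alpha_\ell$, which is \eqref{cap}.

\emph{Step 5: the limit.} The leaves of $T_\ell$ lie in $S_\ell$, so $T_\ell$ is the subdivision of a tree of $\mathcal G$. Thus \eqref{cap} and \eqref{lossR} hold in $\mathcal G$, for each $R$. Let $R\to\infty$ along a subsequence on which the trees are constant and the numbers $\theta_\ell$ converge. Then $\varepsilon'\to\varepsilon$ and $\delta\to24\nu$, and \eqref{loss} follows.
\end{IEEEproof}

Theorem \ref{main} determines how much rank can be saved.

\begin{theorem}\label{cost}
Under Assumption \ref{a1}, the following statements hold.
\begin{enumerate}
\item For every matrix-weighted network and every $L>0$,
\begin{equation}\label{costb}
\sum_\ell n_\ell\min\{\tau_\ell,L\}\le\Big(1+\frac{144sL}{\gamma}\Big)\rho+4sL\varepsilon .
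\end{equation}
\item With $\tau=\max_\ell\tau_\ell$, the least total rank $\rho^*$ of an exact network satisfies
\begin{equation}\label{opt}
\frac{\rho_{\rm rt}}{1+144s\tau/\gamma}\le\rho^*\le\rho_{\rm rt}.
\end{equation}
For bounded $s$, this gives $\rho^*=\Theta(\rho_{\rm rt})$ if $\tau=O(\gamma)$, and $\rho^*/\rho_{\rm rt}\to1$ if $\tau/\gamma\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Each $T_\ell$ has at least $\tau_\ell$ links. Summing \eqref{cap} over the links gives $\sum_\ell\theta_\ell n_\ell\tau_\ell\le\rho$. Moreover,
\[
\min\{\tau_\ell,L\}\le\theta_\ell\tau_\ell+(1-\theta_\ell)L .
\]
Now \eqref{costb} follows from \eqref{loss} and $\nu\le\rho/\gamma$. For \eqref{opt}, take $L=\tau$ and $\varepsilon=0$, and note that routing networks are exact.
\end{IEEEproof}

In the rest of this section, the bounds are extended to two classes of methods for \eqref{test} that need not be built on a matrix $K$.

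In a \emph{piecewise-convex RNN}, link $e$ carries a vector $w_e\in\mathbf R^{r_e}$ of signals, counting both directions. After the internal state of agent $i$ is eliminated, its equilibrium condition is a relation
\[
\big(b_i,\hat x_i,(w_e)_{e\ni i}\big)\in\mathcal R_i
\]
between its data, its output and its signals. Each $\mathcal R_i$ is required to be a countable union of convex sets. This holds whenever the dynamics, signals and outputs are piecewise affine on finitely many polyhedral pieces, continuously or not. The RNN is \emph{exact} if, for every $b$, it has an equilibrium and all its equilibria have the output $Mb$.

A \emph{linear algorithm} is a fixed finite sequence of scalar transmissions between neighbors. Each transmitted scalar, and each final output, is a fixed real linear function of the agent's data and of the scalars it has received. The coefficients may depend on the whole graph and pattern. Here $r_e$ is the number of scalars sent over $e$ during the whole run. If the output is $\hat Mb$, the mean-square error for standard Gaussian data is
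\[
\mathrm{err}=\|\hat M-M\|_F^2 ,
\]
while the mean square of the solution is $\bar n$.

\begin{theorem}\label{alg}
Under Assumption \ref{a1}, the following statements hold.
\begin{enumerate}
\item The numbers $r_e$ of an exact piecewise-convex RNN satisfy \eqref{cap}, \eqref{loss} and \eqref{costb} with $\varepsilon=0$.
\item The numbers $r_e$ of a linear algorithm satisfy them with $\varepsilon=s^2\,\mathrm{err}$.
\item Suppose that all groups are pairs of agents at distance at least $L$, where $L\le\gamma$. Then every linear algorithm with $\mathrm{err}\le\bar n/64$ transmits at least $\bar nL/578$ scalars.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose a leader in each group. Give the leader of $S_\ell$ an arbitrary datum $a^\ell$ for block $\ell$, and give the other members the datum $0$. Define the readout $x_i^\ell$ to be $a^\ell$ at the leader and $s_\ell\hat x_i^\ell$ at the other members. If the output is $Mb$, all these readouts equal $a^\ell$.

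1) The choice of data and readouts turns $\mathcal R_i$ into a relation on $(x_i,(w_e)_{e\ni i})$, which is again a countable union of convex sets. The set of all $(\mathbf x,w)$ satisfying these relations projects exactly onto $\mathcal M$.

There are countably many ways to select one convex piece $\mathcal X_i$ for each agent, and $\mathcal M$ is not a countable union of proper affine subspaces. So for some selection, the convex set
\[
\mathcal X=\{(\mathbf x,w):\ (x_i,(w_e)_{e\ni i})\in\mathcal X_i\ \text{for all }i\}
\]
has a projection onto $\mathbf x$ whose affine hull is $\mathcal M$. Let $\Xi$ be the linear space parallel to the affine hull of $\mathcal X$, and let $\pi_i$ be the projection onto the coordinates of agent $i$.

We claim that $\Xi$ consists of all $\zeta$ with $\pi_i\zeta\in\pi_i\Xi$ for every $i$. Take such a $\zeta$, and a point $p$ in the relative interior of $\mathcal X$. Then $\pi_ip$ is in the relative interior of $\pi_i\mathcal X$ \cite[Theorem 6.6]{rock}. For small $t>0$, it follows that $\pi_i(p+t\zeta)\in\pi_i\mathcal X\subset\mathcal X_i$ for all $i$. Thus $p+t\zeta\in\mathcal X$, and $\zeta\in\Xi$. The reverse inclusion is clear.

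Now give agent $i$ the state space $\pi_i\Xi$, and let each link equate the two values of $w_e$. By the claim, this is an exact matrix-weighted network with ranks $r_e$. Theorems \ref{main} and \ref{cost} apply to it.

2) Let the state of an agent consist of the vectors $a^\ell$ that it holds and the scalars that it receives. For each transmission, equate the received scalar with the sender's linear function. This is a matrix-weighted network with ranks $r_e$, and its kernel is parametrized by $a=(a^\ell)$.

Its readout is $Fa$ for some matrix $F$, which is injective because the leaders read out $a$. Hence $\dim U=\bar n=\dim\mathcal M$. Let $F_0a$ be the vector in which every copy of block $\ell$ equals $a^\ell$. Then the range of $F_0$ is $\mathcal M$, and
\[
F_0^TF_0\succeq2I,\qquad\|F-F_0\|_F^2\le s^2\,\mathrm{err}.
\]
Since the two dimensions agree and $(I-P_U)F=0$,
\begin{align*}
\|P_U-M\|_F^2&=2\|(I-P_U)F_0(F_0^TF_0)^{-1/2}\|_F^2\\
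&\le\|(I-P_U)(F_0-F)\|_F^2\le s^2\,\mathrm{err}.
\end{align*}
Theorems \ref{main} and \ref{cost} give the conclusion.

3) Apply \eqref{costb} with $s=2$ and $\varepsilon\le\bar n/16$. This gives $\bar nL\le289\rho+\bar nL/2$.
\end{IEEEproof}

For bounded $s$ and $\tau=O(\gamma)$, the resulting lower bounds for exact methods have the right order. On a routing network, the RNN \eqref{rnn} is exact with $4\rho_{\rm rt}$ signals. Summing along each tree and broadcasting the result solves \eqref{test} with $2\rho_{\rm rt}$ transmissions.

\begin{remark}
Consider a real linear network code that delivers $n_\ell$ symbols from one agent to another for each $\ell$, and sends $r_e$ symbols over $e$. The construction in part 2) turns it into an exact network with $s=2$. By Theorem \ref{main}, fractional routing under the same capacities delivers at least $\bar n-288\nu$ symbols. This is an approximate form, for the total throughput of real linear codes, of the conjecture in \cite{lili}. The proof relies on positive definiteness and does not apply over a fixed finite field.
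\end{remark}

\section{Illustrative Examples}

The following examples are evaluated analytically. The first shows that agreeing with one partner can cost more than agreeing with everybody.

\begin{example}
Take the $14$-regular Ramanujan graphs of \cite{lps}. They form an infinite family in which $N$ is even and both the girth and the diameter are $\Theta(\log N)$. Their second adjacency eigenvalue is at most $2\sqrt{13}$, so every set $S$ of at most $N/2$ agents has at least $|S|$ boundary links.

A ball of radius $\lfloor\log_{14}(N/2)\rfloor-1$ contains at most $N/2$ agents. By Dirac's theorem, the graph joining agents at a larger distance has a Hamiltonian cycle, and hence a perfect matching. Let each matched pair share $n$ components.

The ranks $r_e=n$ satisfy all cut conditions, and their sum is $7nN$. Full consensus of all agents on $n$ components needs a total rank of only $n(N-1)$. Nevertheless, Theorem \ref{cost} gives
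\[
\rho^*=\Theta(nN\log N).
\]
By Theorem \ref{alg}, this is also the order of the least number of signals of an exact piecewise-convex RNN. It is likewise the order of the least number of transmissions of a linear algorithm with $\mathrm{err}\le\bar n/64$. For pairs, no larger gap from the cut conditions is possible, since they imply a fractional routing with congestion $O(\log N)$ \cite{llr}.
\end{example}

\begin{example}
On a cycle of even length, let two opposite agents share a block in $\mathbf R^2$. Sending one component along each half gives an exact network with all $r_e=1$, so $\nu=1$. A single tree carries at most one component. Thus a term of order $\nu$ is needed in \eqref{loss}.
\end{example}

The last example shows that the restriction on the group size cannot be dropped. It adapts the use of locally decodable codes in \cite{bh} to graphs of large girth.

\begin{example}
Let $L\ge3$. Take an $L$-regular graph $\mathcal G_0$ of girth at least $L$ \cite{es}, with oriented edge set $E_0$. Create a relay $(u,a)$ for each vertex $u$ and each $a\in\{0,1\}^{E_0}$, and let $m$ be the number of relays. For each $e=(u,u')\in E_0$ and each $a$, create an agent $(e,a)$ adjacent to $(u,a)$ and $(u',a')$, where $a'$ is $a$ with its entry $e$ changed. Join a hub to every relay by a separate path of length $L$. For each $e$, let all agents $(e,a)$ share one scalar.

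Without the hub and its paths, this graph covers the subdivision of $\mathcal G_0$. Hence the whole graph has girth at least $2L$, and any two members of a group are at distance at least $2L$. Its diameter is at most $2L+2$. A tree containing a group therefore has at least $L$ links per member. There are $mL/2$ members in all, so $\rho_{\rm rt}\ge mL^2/2$.

Now give the hub a state $y\in\mathbf R^{E_0}$. Let the path to $(u,a)$ carry $a^Ty$, and let this relay pass the value to its other $L$ neighbors. Agent $(e,a)$ reads out
\[
(-1)^{a_e}(a'-a)^Ty=y_e .
\]
The network is exact and $\rho=2mL$. So matrix weights save a factor of at least $L/4$, although the diameter exceeds the girth by at most two.
\end{example}

\section{Conclusions}

In this note, matrix-weighted designs for DPCO have been compared with routing. A localization estimate that is uniform in the weights has been proved and used to round every design to fractional routing. For groups of bounded size, routing is optimal up to a constant when the Steiner trees have $O(\gamma)$ links, and asymptotically optimal when they have $o(\gamma)$ links. The lower bounds also cover exact piecewise-convex RNNs and linear algorithms of small constant error. No attempt has been made to optimize the constants. The best dependence on the group size, and the savings possible on graphs with many short cycles, are not determined here.

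\end{document}
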